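# Randomised thresholding on graphs: a sharp computational threshold for the long-run classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomised thresholding is a stochastic splitting method for binary classification. It switches at exponential times between the linear part and the double-well part of a discrete Allen–Cahn equation. Latz proved that it is exponentially ergodic if $\varepsilon\mu_{\min}>1$, where $\varepsilon$ is the interface parameter and $\mu_{\min}$ is the smallest eigenvalue of the linear part.

We show that this condition marks a worst-case computational threshold. We consider unweighted graphs with Dirichlet boundary, labels $\pm1$, and integer parameters given in unary. The task is to find the class that the stationary measure assigns to a given vertex. If $\varepsilon\mu_{\min}\ge1$, equality included, this takes randomised polynomial time. For every fixed $k$, it is PSPACE-hard on inputs with $n$ interior vertices and $1-n^{-k}\le\varepsilon\mu_{\min}<1$. The hard instances have polynomially large degrees and switching rates. They are still exponentially ergodic, and the hardness persists as the switching rate tends to infinity. Thus, unless $\mathsf{PSPACE}=\mathsf P^{\mathsf{NP}}$, the long-run classification is not in general given by the minimisers of any efficiently computable energy.

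## 1 Introduction

A common way to classify the vertices of a partially labelled graph is to minimise a Ginzburg–Landau energy with a data fidelity term. The gradient flow of this energy is a discrete Allen–Cahn equation, and it is often approximated by alternating diffusion and thresholding, see, e.g., [6].

Latz [12] proposed to randomise the durations of the two steps. The resulting Markov process approaches the Allen–Cahn flow as the switching becomes fast. Its stationary measure is interpreted in [12] as the *implicit regularisation* of the method. The ergodic theorem there needs a spectral condition that makes the energy strongly convex, whereas classification is mostly carried out with non-convex energies. We ask how far one can go beyond this condition.

### 1.1 Problem setting and motivation

**The stochastic approximation.** We consider a finite, simple, unweighted graph with *interior* vertices $1,\dots,n$ and further *boundary* vertices. Every interior vertex is connected to the boundary by a path. The Dirichlet Laplacian is
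$$(\triangle'\eta)_j=\sum_{l\sim j}(\eta_l-\eta_j),\qquad \eta_l:=0\text{ on the boundary}.$$
It is symmetric and negative definite, as required in [12]. The labels form a vector $d\in\{-1,0,1\}^n$, where $0$ means unlabelled. Let $P=\operatorname{diag}(|d_j|)$ and $\alpha,\varepsilon>0$. The energy is
$$\tilde\Phi(\eta)=\frac\alpha2\|P\eta-d\|_2^2-\frac\varepsilon2\langle\eta,\triangle'\eta\rangle+\frac1\varepsilon\sum_{j=1}^nW(\eta_j),$$
where $W(y)=(1-y^2)/2$ for $|y|\le1$ and $W(y)=|y|-1$ otherwise. We write $L=\alpha P-\varepsilon\triangle'$ and denote its smallest eigenvalue by $\mu_{\min}$.

Let $(\boldsymbol i(t))_{t\ge0}$ be the Markov process on $\{0,1\}$ that switches at rate $\lambda>0$. On $Q=[-1,1]^n$, the process of [12] is given by
$$
\begin{aligned}
\dot\eta&=-L\eta+\alpha d, &&\text{if }\boldsymbol i(t)=0,\\
\dot\eta_j&=\varepsilon^{-1}\eta_j\,\mathbf 1[|\eta_j|<1]\quad(j=1,\dots,n), &&\text{if }\boldsymbol i(t)=1.
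\end{aligned}\tag{1.1}
$$
We call the two subflows the *linear flow* and the *thresholding*. It suffices to work on $Q$. Indeed, the linear flow does not increase $\max\{1,\|\eta\|_\infty\}$, and the subgradient flow of the double-well term reduces it to $1$ at speed $1/\varepsilon$.

The process is *uniquely ergodic* if $(\boldsymbol i,\eta)$ has exactly one invariant probability measure. We then call its $\eta$-marginal $\pi$ the *stationary measure*. Theorem 5.5 in [12] gives unique ergodicity and exponential convergence in a Wasserstein distance when $\varepsilon\mu_{\min}>1$.

**The long-run label.** A useful extension of that theorem should give some access to $\pi$, for instance through a polynomial convergence bound or a variational description. At the least, it should help with the following promise problem.

> **LABEL.** The input is a labelled graph, an interior vertex $j$, and positive integers $\alpha,\varepsilon^{-1},\lambda$ in unary. It is promised that (1.1) is uniquely ergodic and that $\pi(\sigma\eta_j\ge1/2)\ge2/3$ for some $\sigma\in\{-1,1\}$. Find $\sigma$.

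The unary encoding rules out hardness that comes from exponentially large parameters.

**Why would this be difficult?** Minimising the energy is easy. It is a sum of single-vertex terms and convex functions of differences. After discretising $[-1,1]$, a minimum cut therefore minimises it to any inverse polynomial additive accuracy in polynomial time [11].

Moreover, both subflows are gradient flows, and the only noise is a single binary signal shared by all vertices. One might thus expect that, for large $\lambda$, the measure $\pi$ concentrates near the minimisers of $\tilde\Phi$ or of a modified energy. Modified energies of this kind are used for stochastic gradient descent in [16]. We show that the shared signal is in fact enough to drive an arbitrary polynomial-space computation.

### 1.2 Contributions and outline

Our results are the following.

- If $\varepsilon\mu_{\min}\ge1$, the process is uniquely ergodic and LABEL can be solved in randomised polynomial time (Theorem 2.2). At equality, convergence can be as slow as $t^{-1/2}$.
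- Exponential ergodicity needs no spectral condition if $L^{-1}d$ has no zero entry (Proposition 2.3).
- For every fixed $k$, LABEL is PSPACE-hard on inputs with $1-n^{-k}\le\varepsilon\mu_{\min}<1$ (Theorem 5.2). This is our main result. The same instances work for all $\lambda$ above a polynomial bound.
- Unless $\mathsf{PSPACE}=\mathsf P^{\mathsf{NP}}$, no efficiently computable energy predicts the long-run label on all such inputs (Corollary 5.3).

The dichotomy resembles the computational transition of the hard-core model [15, 17], whose critical case is also tractable [7]. Here the hard side is PSPACE-hard rather than NP-hard.

Section 2 contains the positive results. We construct the hard instances in Section 3 and analyse their paths in Section 4. In Section 5, we deduce the lower bound. Section 6 discusses its scope.

## 2 Longtime behaviour

We first collect estimates for the switching signal and then use them to study ergodicity. For $\beta>0$, set
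$$Z(t)=\beta\int_0^t(2\boldsymbol i(s)-1)\,\mathrm ds,\qquad \nu=\lambda/\beta^2,\tag{2.1}$$
and let $\tau_a$ be the first time at which $Z=a$.

**Lemma 2.1.** *Let $a,T>0$. For either value of $\boldsymbol i(0)$, the following hold.*

*(i) $\mathbb P(\tau_{\pm a}>T)\le3(1+a\lambda/\beta)/\sqrt{\lambda T}$.*

*(ii) If $3a/\beta\le T\le\nu a^2$, then $\mathbb P(\tau_{\pm a}\le T)\ge\exp(-9\nu a^2/T)$.*

*(iii) If $0<b<\beta$, then*
$$\mathbb P\big(|Z(t)-Z(s)|\ge a+b(t-s)\text{ for some }s\le T,\ t\ge s\big)\le2(1+4\beta T/a)\,e^{-\nu ab}.$$

**Proof.** By symmetry, it suffices to consider upward deviations. For $q>0$, let
$$\gamma=\beta^{-1}\sqrt{q^2+2\lambda q},\qquad \phi(1)=1,\qquad \phi(0)=\frac{\lambda+q-\beta\gamma}{\lambda}=\frac{\lambda}{\lambda+q+\beta\gamma}.$$
Applying the generator shows that $\phi(\boldsymbol i(t))e^{\gamma Z(t)-qt}$ is a martingale. Almost surely $\boldsymbol i=1$ at a first upward passage, so optional stopping gives
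$$\mathbb E[e^{-q\tau_a}]=\phi(\boldsymbol i(0))\,e^{-\gamma a}.\tag{2.2}$$
If $q\le\lambda$, then $\beta\gamma\le\sqrt{3\lambda q}$ and $\phi(0)\ge1/4$.

For (i), we may assume $\lambda T\ge1$. With $q=1/T$, we have
$$(1-e^{-1})\,\mathbb P(\tau_a>T)\le1-\mathbb E[e^{-q\tau_a}]\le\beta\gamma/\lambda+\gamma a.$$

For (ii), let $H=\nu a^2/T\ge1$ and $q=9H/T\le\lambda$. Then $\gamma a\le6H$, and
$$\mathbb P(\tau_a\le T)\ge\mathbb E[e^{-q\tau_a}]-e^{-qT}\ge\tfrac14e^{-6H}-e^{-9H}\ge e^{-9H}.$$

For (iii), choose $q$ such that $q=\gamma b$. This means $\gamma=2\lambda b/(\beta^2-b^2)\ge2\nu b$. By optional stopping, $Z(t)$ ever reaches $a/2+bt$ with probability at most $e^{-\nu ab}$. If the event in (iii) occurs, round $s$ down to a multiple $s'$ of $a/(4\beta)$. Then $|Z(t)-Z(s')|\ge a/2+b(t-s')$. A union bound over $s'$ and the two signs finishes the proof. ∎

### 2.1 Up to the threshold

**Theorem 2.2.** *Let $\varepsilon\mu_{\min}\ge1$. Then (1.1) is uniquely ergodic. If $\eta(0)\in Q$ is fixed and $\boldsymbol i(0)$ is uniform, there is a coupling with a stationary version $\eta'$ such that*
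$$\mathbb P\big(\|\eta(t)-\eta'(t)\|_2>2\sqrt n\,e^{-a}\big)\le\frac{3(1+a\lambda\varepsilon)}{\sqrt{\lambda t}}\qquad(a,t>0).\tag{2.3}$$
*On inputs with $\varepsilon\mu_{\min}\ge1$, LABEL has a bounded-error randomised polynomial-time algorithm.*

**Proof.** The process is Feller on a compact space, so it has an invariant measure. The $\boldsymbol i$-marginal of any invariant measure is uniform.

Over a time $s$, the linear flow has Lipschitz constant at most $e^{-s/\varepsilon}$, and the thresholding at most $e^{s/\varepsilon}$. Take $\beta=1/\varepsilon$ in (2.1). Any two solutions in $Q$ with the same signal satisfy
$$\|\eta(t)-\eta'(t)\|_2\le2\sqrt n\,e^{Z(t)-Z(t-s)}\qquad(0\le s\le t).$$
By reversibility of $\boldsymbol i$, the process $(Z(t)-Z(t-s))_{s\le t}$ has the law of $(Z(s))_{s\le t}$. Lemma 2.1(i) now gives (2.3). Applying the same estimate to two stationary versions gives uniqueness.

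For the algorithm, take $a=\log(16\sqrt n)$ and a polynomially large $t$ for which the right-hand side of (2.3) is at most $1/100$. Simulate (1.1) from $\eta(0)=0$ up to time $t$. With probability at least $99/100$, there are at most $100\lambda t$ switches. The velocities are polynomially bounded, and errors are amplified by at most $e^{t/\varepsilon}$. Hence polynomially many bits for each waiting time and each matrix exponential determine $\eta(t)$ to within $1/8$, outside a further event of probability $1/100$. The sign of the computed $\eta_j(t)$ equals $\sigma$ with probability greater than $3/5$. A majority vote over independent runs amplifies this. ∎

### 2.2 Below the threshold

The thresholding sends every non-zero entry to $\pm1$ in finite time. This can replace the contraction. Let $\eta^\circ=\alpha L^{-1}d\in Q$ be the limit of the linear flow.

**Proposition 2.3.** *Suppose that $\eta^\circ$ has no zero entry. Then, for every $\lambda>0$, the process (1.1) is uniquely ergodic and converges exponentially fast in total variation, uniformly over initial values in $Q$.*

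**Proof.** Let $m=\min_j|\eta^\circ_j|$. Choose $t_0,t_1>0$ with $2\sqrt n\,e^{-\mu_{\min}t_0}\le m/2$ and $e^{t_1/\varepsilon}m/2\ge1$. Consider the event that $\boldsymbol i=0$ on $[1,1+t_0]$, that it switches exactly once in the next unit of time, and that it then stays at $1$ until $t_0+t_1+2$. This event has positive probability for both values of $\boldsymbol i(0)$. On it, the final state is $(1,\operatorname{sgn}\eta^\circ)$, whatever $\eta(0)$ is. Doeblin's theorem applies. ∎

The constants in this proposition depend on the instance, and we claim no polynomial bound for them.

### 2.3 Illustration: a single vertex

Take one unlabelled interior vertex, $\eta(0)=1$, and $\boldsymbol i(0)$ uniform. If $\varepsilon\mu_{\min}=1$, then $\pi=\delta_0$ and
$$\log\eta(t)=Z(t)-\max_{s\le t}Z(s),\qquad\beta=1/\varepsilon.$$
Hence $\mathbb P(\eta(t)>e^{-1})=\mathbb P(\tau_{-1}>t)$. By (2.2) and Karamata's Tauberian theorem, this is of exact order $t^{-1/2}$. So the rate in (2.3) is optimal, and the exponential rate of [12, Theorem 5.5] does not extend to equality.

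In this example, $\eta$ wanders between $1$ and a small neighbourhood of $0$, although the averaged flow is at rest. We use this motion as a clock in the next section.

Several general results on switched systems are related to this section. Ergodicity under contraction on average is due to Cloez and Hairer [8], on whose work [12] relies. For smooth vector fields, bracket conditions at an accessible point can replace contraction [1, 2]. Switched fields with a common zero, as in our example, are studied in [3]. Quantitative approximation results for randomly switched convex subgradient flows are given in [9].

## 3 The hard instances

We fix $k\in\mathbb N=\{1,2,\dots\}$, a language $\mathcal L\in\mathsf{PSPACE}$, and a word $w$. Let $\sigma=1$ if $w\in\mathcal L$ and $\sigma=-1$ otherwise. We translate $w$ into a system of Boolean rules, then into a symmetric network, and finally into a graph.

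### 3.1 The rules

A *literal* is a Boolean variable $x$ or its negation $\bar x$. A *rule* $R=(G_R\to\ell_R)$ has a *target* literal $\ell_R$ and a *guard* $G_R$, which is a set of literals in other variables. The rule is *raising* if $\ell_R$ is unnegated and *lowering* otherwise. It *opposes* the literal $\bar\ell_R$. It is *enabled* in an assignment if all of its guard literals are true and its target is false.

**Lemma 3.1.** *From $w$, one can compute in polynomial time a set of variables $\mathcal X\ni x_{\rm on},x_{+1},x_{-1}$ and a set of rules for which there are distinct assignments $z^0,\dots,z^J$ with the following properties.*

*(i) All variables are false in $z^0$, and no rule is enabled in $z^J$.*

*(ii) For $r<J$, exactly one rule $R_r$ is enabled in $z^r$. Making its target $\ell_r$ true gives $z^{r+1}$.*

*(iii) The variable $x_{\rm on}$ is true in $z^1,\dots,z^J$. The variable $x_\sigma$ is true in $z^{J-1}$ and $z^J$. The variable $x_{-\sigma}$ is always false.*

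**Proof.** Take a deterministic single-tape machine with binary alphabet that decides $\mathcal L$ in polynomial space. We may assume that it makes at least one step, moves its head in every step, and halts on the first cell in one of two states.

We use one variable for each tape cell, one variable $g_q$ for each pair $q$ of state and head position, and one variable $e$ for each transition. A transition $e$ leads from $q$ to some $q'\ne q$. Let $\ell_{\rm read}$ and $\ell_{\rm write}$ be the literals that describe the scanned cell before and after it. The rules for $e$ are
$$\{g_q,\ell_{\rm read}\}\cup\{\bar e':e'\ne e\}\to e,\qquad \{e\}\to\bar g_q,\qquad \{e,\bar g_q\}\to\ell_{\rm write},$$
$$\{e,\bar g_q,\ell_{\rm write}\}\to g_{q'},\qquad \{g_{q'}\}\to\bar e.$$
Encode a configuration by its tape, a single true $g_q$, and no true $e$. The rules of the applicable transition are then enabled one at a time, in the listed order. The third is skipped if the cell does not change. No other rule is enabled meanwhile.

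Let $x_{+1}$ and $x_{-1}$ be the accepting and the rejecting $g_q$. Replace each initially true variable by its negation. Finally, add a new variable $x_{\rm on}$ to every guard, and add the rule $\emptyset\to x_{\rm on}$. The run is deterministic and finite, so its assignments are distinct. ∎

The stationary process has forgotten its initial value, and large fluctuations corrupt any computation from time to time. The system must therefore be able to restart itself. We add a *power* variable $p$ and an *output* variable $o$. We add $p$ to the guard of each rule from Lemma 3.1 and call these the *program rules*. When we evaluate them in $z^r$, we take $p$ to be true. We also add

- the *clearing rules* $\{\bar p\}\to\bar x$ for $x\in\mathcal X$,
- the *restart rule* $\{\bar x:x\in\mathcal X\}\to p$,
- the *output rules* $\{p,x_{+1}\}\to o$ and $\{p,x_{-1}\}\to\bar o$,
- the *trigger* $\emptyset\to\bar p$.

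If a variable now has equally many raising and lowering rules, we list one of its raising rules twice. Both copies keep the name of the rule. This only serves to make Proposition 2.3 applicable.

### 3.2 The network

Let $N$ be the total number of variables and rules, or a sufficiently large constant depending only on $k$, whichever is larger. All estimates below are for such $N$. Set
$$\rho=N^{-2},\quad\theta=N^{-3},\quad\delta=N^{-6},\quad\omega=N^{-7},\quad\kappa=N^{-38},$$
$$K=N^{12},\quad\Lambda=N^{15},\quad M=N^{49}.$$

The network has a node for each variable, a node for each rule, a *clock* node $c$, and a *source* node $\star$. Node $u$ has a value $y_u\in[-1,1]$. From now on, we regard literals as real numbers and write
$$x=\tfrac12(1+y_x),\qquad\bar x=1-x,\qquad a_R=\tfrac12(1+y_R),\qquad c=y_c.$$
The *violation* of a rule is $V_R=\sum_{\ell\in G_R}(1-\ell)$, except that the trigger has $V_R=Kc$. We set $\chi_R=1-c$ for raising rules and $\chi_R=c$ for lowering rules. Define
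$$\psi_R=\ell_R-2\chi_R-\rho V_R+\delta,\qquad U=\sum_Ra_R\psi_R+\frac14\sum_x\Big(x-\frac12\Big)^2,$$
where the last sum includes $p$ and $o$. The intended drifts are
$$D_R=\Lambda\psi_R,\qquad D_x=\frac{\partial U}{\partial x},\qquad D_c=2\kappa+\frac1M\frac{\partial U}{\partial c}.\tag{3.1}$$

The design is as follows. The value $a_R$ quickly follows the sign of $\psi_R$. When the target is near $0$, we have $\psi_R>0$ only if the guard is almost exactly satisfied and the clock is near the appropriate end of $[0,1]$. A rule node acts on its target with strength $1$, but on its guard only with strength $\rho$. Thus symmetric couplings can pass information in one direction. The clock has almost no drift and behaves like the vertex in Subsection 2.3.

The drifts are affine in $y$, so we can write $D_u=\sum_{v\ne\star}B_{uv}y_v+B_{u\star}$. Define the masses
$$m_R=m_\star=1,\qquad m_x=\Lambda,\qquad m_c=2\Lambda M,$$
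and set $B_{\star u}=m_uB_{u\star}$ and $B_{\star\star}=0$. For $u\ne\star$, the function $m_uD_u$ equals $2\Lambda\,\partial U/\partial y_u$ up to a constant. Hence
$$m_uB_{uv}=m_vB_{vu}\qquad\text{for all }u,v.\tag{3.2}$$
All entries of $B$ are integer multiples of $h=1/(4M)$. The diagonal entries are $1/4$ for variable nodes and $0$ otherwise.

### 3.3 The graph

Let $S=h^{-1}\max_u\sum_v|B_{uv}|$. We replace each node $u$ by two clusters $u^+$ and $u^-$ of $m_uS$ interior vertices each. The number $n$ of interior vertices then satisfies $n\ge S\ge1/h$.

For each pair $u\ne v$, we join $u^\pm$ to $v^\pm$ if $B_{uv}>0$, and to $v^\mp$ if $B_{uv}<0$. In each case we use a simple bipartite graph with degree $|B_{uv}|/h$ on the side of $u$ and $|B_{vu}|/h$ on the side of $v$. To build it, give the vertices on one side consecutive blocks of neighbours on the other side, cyclically. The degrees are correct by (3.2), and no edge is repeated by the choice of $S$.

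Set
$$\varepsilon=n^{-k-1},\qquad\beta=h\varepsilon^{-2},\qquad\alpha=\lceil4\beta^2/\kappa\rceil,\qquad\lambda_0=\lceil\beta^2N^{30}\rceil.$$
We add $\varepsilon^{-2}$ boundary vertices and join each vertex of $u^\pm$ to $\varepsilon^{-2}-h^{-1}\sum_v|B_{uv}|$ of them. Its total degree is then $\varepsilon^{-2}-B_{uu}/h$. The vertices of $\star^\pm$ are labelled $\pm1$, and all others are unlabelled. The distinguished vertex $j$ is any vertex of $o^+$.

The size of the graph and all parameters are polynomial in $N$. In particular, $\beta/\kappa<e^N$. We also note that $\sum_v|B_{uv}|\le hS\le\beta n^{-3}$ for all $u$, and hence $\beta\ge\Lambda$.

From now on, we speed up time by the factor $h/\varepsilon\ge1$, which does not change $\pi$. The thresholding then has rate $\beta$, and the signal switches at rate $\lambda h/\varepsilon$. We define $Z$ by (2.1) for this signal, so that
$$\nu=\frac{\lambda h}{\varepsilon\beta^2}\ge N^{30}\frac{\lambda}{\lambda_0}.\tag{3.3}$$

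Let $\mathcal M$ be the set of $\eta\in Q$ that equal $\pm y_u$ on each cluster $u^\pm$, for some $y$ with
$$y_\star\ge1-\kappa/(2\beta),\qquad c\ge\kappa/\beta.$$
On $\mathcal M$, we write $F_u=\sum_vB_{uv}y_v$.

**Proposition 3.2.** *The instance has the following properties.*

*(i) $1-n^{-k}\le\varepsilon\mu_{\min}<1$.*

*(ii) Both subflows preserve $\mathcal M$. There, $\kappa\le F_c\le3\kappa$. Every node $u\ne\star$ satisfies $|F_u-D_u|\le\kappa/2$ and, at almost every time,*
$$\dot y_u\ge(1-\boldsymbol i)F_u+\dot Zy_u\ \text{ if }y_u<1,\qquad \dot y_u\le(1-\boldsymbol i)F_u+\dot Zy_u\ \text{ if }y_u>-1.\tag{3.4}$$

*(iii) The vector $\eta^\circ$ has no zero entry. Hence Proposition 2.3 applies, and $\pi(\mathcal M)=1$.*

**Proof.** (i) Every interior vertex has at least $\varepsilon^{-2}-n$ boundary neighbours. Thus $\varepsilon\mu_{\min}\ge1-n\varepsilon^2\ge1-n^{-k}$. The diagonal entries of $L$ on variable clusters are smaller than $1/\varepsilon$, which gives the upper bound.

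(ii) Both subflows preserve the form $\eta=\pm y_u$ on $u^\pm$. On such states, the linear flow reads
$$\dot y_u=-\beta y_u+F_u+\mathbf 1[u=\star]\,\frac{\alpha h}{\varepsilon}(1-y_\star).$$
If $y_\star\le1-\kappa/(2\beta)$, then $\dot y_\star\ge-2\beta+\alpha\kappa/(2\beta)\ge0$. So the bound on $y_\star$ is preserved, and it gives $|F_u-D_u|=|B_{u\star}|(1-y_\star)\le\kappa/2$.

Next, $|\partial U/\partial c|\le2N+\rho K\le M\kappa/2$. Hence $\kappa\le F_c\le3\kappa$, and the linear flow preserves $c\ge\kappa/\beta$. The thresholding does not decrease $y_\star$ or $c$.

In (3.4), equality holds unless $\boldsymbol i=1$ and $|y_u|=1$. In that case $\dot y_u=0$, and the stated inequality holds as well.

(iii) For a literal $\ell\in\{x,\bar x\}$, let $F_\ell=F_x$ or $F_\ell=-F_x$, respectively. By (3.1) and (ii), on $\mathcal M$,
$$\Big|F_\ell-\Big(\sum_{R:\,\ell_R=\ell}a_R-\sum_{R:\,\ell_R=\bar\ell}a_R+\frac12\big(\ell-\tfrac12\big)\Big)\Big|\le\rho N+\frac\kappa2\le\frac2N.\tag{3.5}$$
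Since $\mathcal M$ is non-empty, closed and invariant, it contains $\eta^\circ$. At this point, $y_\star$ and $c$ are positive, and $\beta y_u=F_u$ for $u\ne\star$. Thus $|y_u|\le n^{-3}$ for $u\neq\star$, and in particular $Kc\le1$.

It follows that $\psi_R=1/2+O(1/N)$ for lowering rules and $\psi_R=-3/2+O(1/N)$ for raising rules. So $F_R\ne0$. By (3.5), $F_x$ is within $O(1/N)$ of half the difference between the numbers of raising and lowering rules of $x$. That difference is a non-zero integer, so $F_x\ne0$. Hence no entry of $\eta^\circ$ vanishes. Starting the process in $\mathcal M$ and applying Proposition 2.3 gives $\pi(\mathcal M)=1$. ∎

The construction borrows several ideas. Šíma and Orponen [14] simulate polynomial-space machines in symmetric continuous-time Hopfield networks that are driven by a clock subnetwork. Their networks are deterministic, use exponentially large weights, and start from a prescribed state. Machine simulations give lower bounds for invariant measures of noisy systems in [5] and for convergence of Markov chains in [4]. In those works, the transition map can be designed freely. Guarded rules with handshakes come from asynchronous circuit design [13], and the doubling that removes negative couplings is Gremban's reduction [10]. What is particular to our setting is that the switching signal has to drive the clock and also initialise the computation.

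## 4 Simulation properties

We now show that the network executes the rules as long as the signal has no large fluctuation. We call the signal *calm* on $[0,T_1]$ if
$$|Z(t)-Z(s)|\le\omega\qquad\text{for all }s,t\in[0,T_1]\text{ with }|t-s|\le1.$$
This section is deterministic. We assume throughout that $\eta(0)\in\mathcal M$, that the signal is calm on $[0,T_1]$, and that all times lie in this interval. On $\mathcal M$, we have $\chi_R,V_R\ge0$.

### 4.1 Single literals

**Lemma 4.1.** *Let $s\le t\le s+1$ and $(y,F)=\pm(y_u,F_u)$ with $u\ne\star$. If $F\ge f$ on $[s,t]$ for some $f\in[0,\beta]$, then*
$$y(t)\ge\min\{1,\ y(s)+f(t-s)/4\}-3\omega.\tag{4.1}$$
*Moreover, every literal satisfies*
$$|\ell(t)-\ell(s)|\le2N(t-s)+\omega.\tag{4.2}$$

**Proof.** Let $s'$ be the last time in $[s,t]$ at which $y=1$, or $s'=s$ if there is none. Integrating (3.4) gives
$$y(t)\ge e^{Z(t)-Z(s')}y(s')+\int_{s'}^te^{Z(t)-Z(t')}(1-\boldsymbol i(t'))F(t')\,\mathrm dt'.\tag{4.3}$$
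The first term is at least $y(s')-2\omega$, and the exponentials lie in $[1/2,2]$. By (2.1), $\int_{s'}^t(1-\boldsymbol i)\ge(t-s'-\omega/\beta)/2$. This proves (4.1).

For (4.2), apply (4.3) to $y=\pm(2\ell-1)$. Use $y(s')\ge y(s)$ and the bound $|F_\ell|\le2N$, which follows from (3.5). ∎

**Lemma 4.2.** *Suppose that every rule opposing $\ell$ has $\psi_R\le-\delta/2$ on $[s,t]$. Suppose also that either $\ell\ge3/4$ on $[s,t]$, or some rule with target $\ell$ has $\psi_R\ge\delta/2$ on $[s,t]$. Then*
$$\ell(t)\ge\min\{1,\ \ell(s)+(t-s)/100\}-5\omega.\tag{4.4}$$

**Proof.** Let $t_*=32/(\Lambda\delta)$, so that $2Nt_*\le\omega$. By (4.2), $\ell\ge\ell(s)-2\omega$ up to time $s+t_*$. This settles the case $t\le s+t_*$.

Otherwise, apply (4.1) to the rule nodes, with $f=\Lambda\delta/4$, on intervals of length $t_*$. On $[s+t_*,t]$, this gives $a_R\le2\omega$ for the opposing rules. In the second case, it also gives $a_R\ge1-2\omega$ for the rule with target $\ell$. In both cases, (3.5) yields $F_\ell\ge1/10$ on $[s+t_*,t]$.

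On a subinterval $[t',t'']$ of length at most $1$, (4.1) therefore gives
$$\ell(t'')\ge\min\{1,\ \ell(t')+(t''-t')/80\}-2\omega.$$
For length exactly $1$, the right-hand side is at least $\min\{1-2\omega,\ \ell(t')+1/100\}$. Split $[s+t_*,t]$ into one piece of length at most $1$, followed by pieces of length $1$. Induction gives
$$\ell(t)\ge\min\{1-2\omega,\ \ell(s)-4\omega+(t-s-t_*)/100\},$$
which implies (4.4). ∎

We say that a rule *fires* when $V_R\le\theta$, and that it is *blocked* when $V_R\ge1/2$. A literal $\ell\ne p$ is *latched* at time $t$, *since* time $s\le t$, if

- $\ell(s)\ge1-\theta$,
- all rules opposing $\ell$ are blocked at time $s$, and
- none of them fires during $[s,t)$.

**Lemma 4.3.**

*(i) (Holding.) Let $\vartheta\in[\theta,1]$ and $\ell(s)\ge1-\rho\vartheta/4$. If every rule opposing $\ell$ has $V_R\ge\vartheta$ or $\chi_R\ge1/2$ on $[s,t]$, then (4.4) holds.*

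*(ii) (Setting.) If a rule has $\chi_R\le200\omega$ and $V_R\le10N\omega$ on $[s,s+100]$, then $\ell_R(s+100)\ge1-5\omega$.*

*(iii) (Latching.) If $\ell$ is latched at time $t$ since time $s$, then $\ell(t)\ge1-2\theta$. If also $t\ge s+1$, then $\ell(t)\ge1-10\omega$.*

**Proof.** (i) As long as $\ell\ge1-\rho\vartheta/2$, each opposing rule has
$$\psi_R\le\rho\vartheta/2-\rho\vartheta+\delta\le-\delta/2.$$
Lemma 4.2 then gives $\ell\ge1-\rho\vartheta/4-5\omega>1-\rho\vartheta/2$. By continuity, the hypotheses of Lemma 4.2 hold on all of $[s,t]$.

(ii) The given rule has $\psi_R\ge\delta-400\omega-10\rho N\omega\ge\delta/2$. A rule $R'$ opposing $\ell_R$ has $\chi_{R'}=1-\chi_R\ge3/4$, and so $\psi_{R'}\le-\delta/2$. Lemma 4.2 applies.

(iii) The trigger does not oppose $\ell$, because $\ell\neq p$. By (4.2), up to time $s+100\theta$, every opposing rule has
$$V_R\ge\tfrac12-N(200N\theta+\omega)\ge\tfrac14.$$
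Part (i) with $\vartheta=1/4$ gives $\ell\ge1-\theta-5\omega$ up to that time, and $\ell(s+100\theta)\ge1-5\omega$. From then until $t$, part (i) with $\vartheta=\theta$ gives $\ell\ge1-10\omega$. ∎

We use two consequences repeatedly. If a rule fires, then all of its guard literals are at least $1-\theta$. If a guard contains the negation of a latched literal, then the rule is blocked.

### 4.2 The computation

For $0\le r<J$, let $\mathcal C_r$ be the set of literals over $\mathcal X$ that are true in both $z^r$ and $z^{r+1}$. It prescribes every variable in $\mathcal X$ except that of $\ell_r$. We also set $\mathcal C_{-1}=\{\bar p\}$. Lemma 3.1 implies the following for $0\le r<J$.

**(A)** The guard of $R_r$ is contained in $\mathcal C_r\cup\{p\}$.

**(B)** The guard of any program rule opposing $\ell_r$ contains the negation of a literal in $\mathcal C_r$. Otherwise, that rule would be enabled in $z^{r+1}$ and lead back to $z^r$.

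**(C)** If $r+1<J$, then $R_{r+1}$ opposes a literal in $\mathcal C_r$, and $\ell_r\in G_{R_{r+1}}\subseteq\mathcal C_r\cup\{\ell_r,p\}$. Indeed, it acts on a different variable than $R_r$, and it is enabled in $z^{r+1}$ but not in $z^r$.

The next result shows that, once initialised, the network never activates the wrong output rule. It holds for every motion of the clock, including motions that interrupt a step halfway.

**Proposition 4.4.** *Suppose that all literals in $\mathcal C_0$ are latched at time $s$. Then one can assign to the times $t\ge s$ a stage $r(t)\in\{-1,\dots,J-1\}$, starting from $0$, such that all literals in $\mathcal C_{r(t)}$ are latched at time $t$. The stage changes exactly when a rule opposing a literal of the current set fires. It then increases by one or drops to $-1$. A drop is only possible from a stage $r\ge1$ and when $p\le\theta$.*

*In particular, the output rule with guard $\{p,x_{-\sigma}\}$ is blocked on $[s,T_1]$.*

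**Proof.** Let the current stage be $r$, and let $t$ be the first time at which a rule $R$ opposing a literal in $\mathcal C_r$ fires. The literals in $\mathcal C_r$ are latched up to and including time $t$. There are three cases.

1. Suppose that $r=-1$. Then $R$ is the restart rule, so $\bar x(t)\ge1-\theta$ for all $x\in\mathcal X$. The rules opposing these literals are program rules, and they are blocked because $\bar p$ is latched. Thus the literals in $\mathcal C_0$ are latched, and we move to stage $0$.

2. Suppose that $r\ge0$ and $R$ is a clearing rule. Then $p(t)\le\theta$. Since $\mathcal C_r$ contains an unnegated literal, we have $r\ge1$ and hence $x_{\rm on}\in\mathcal C_r$. This blocks the restart rule. Thus $\bar p$ is latched, and we move to stage $-1$.

3. Suppose that $r\ge0$ and $R$ is a program rule. Since $R$ fires, its guard contains no negation of a literal in $\mathcal C_r$, and at most one of $\ell_r,\bar\ell_r$. Hence $R$ is enabled in $z^r$ or in $z^{r+1}$. The rule $R_r$ opposes no literal in $\mathcal C_r$, so $r+1<J$ and $R=R_{r+1}$. By (C), both $\ell_r$ and $p$ are at least $1-\theta$ at time $t$. Thus all clearing rules are blocked. The program rules opposing $\ell_r$ are blocked by (B), so $\ell_r$ is latched. Since $\mathcal C_{r+1}\subseteq\mathcal C_r\cup\{\ell_r\}$, we can move to stage $r+1$.

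Several changes may occur at the same instant, but they cannot accumulate. Between two drops, there is a change from stage $0$ to stage $1$, at which $p\ge1-\theta$. As $p$ is uniformly continuous on $[0,T_1]$, there are only finitely many drops, and hence finitely many changes.

Finally, every set $\mathcal C_r$ contains $\bar p$ or $\bar x_{-\sigma}$. ∎

To make progress, the clock must reach the ends of its range. A *high*, *low*, or *deep visit* is a time at which $c=1$, $c\le\omega$, or $c\le\omega/K$, respectively. By (3.4), whether or not the signal is calm,
$$c(t)\le e^{Z(t)-Z(s)}c(s)+3\kappa\int_s^te^{Z(t)-Z(t')}\,\mathrm dt'\qquad(s\le t).\tag{4.5}$$
For a calm signal and $t\le s+200$, this gives $c(t)\le e^{200\omega}(c(s)+600\kappa)$. The argument for (4.3) gives $c(t)\ge e^{-200\omega}c(s)$. Thus, for $200$ units of time after a high, low, or deep visit, respectively,
$$c\ge1-200\omega,\qquad c\le2\omega,\qquad c\le2\omega/K.\tag{4.6}$$
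We call an interval $[t,t']$ a *round* if $[t+1,t'-200]$ contains both a high and a low visit.

**Proposition 4.5.** *Let $s_0$ be a deep visit, and let $s_1$ be the first later time at which $c=1/2$. Suppose that, for some $s_2\le T_1$, the interval $[s_1,s_2]$ consists of $2^N$ consecutive rounds and $c\ge1/K$ on it. Then $\sigma y_o(T_1)\ge1/2$.*

**Proof.** 1. *The memory is cleared.* By (4.6), $s_1>s_0+200$. On $[s_0,s_1]$, all raising rules have $\chi_R\ge1/2$. On $[s_0,s_0+200]$, all lowering rules have $\chi_R\le2\omega$, and the trigger has $V_R\le2\omega$.

Apply Lemma 4.3(ii) to the trigger and then Lemma 4.3(i) to $\bar p$. This gives $\bar p\ge1-10\omega$ on $[s_0+100,s_1]$. The same argument for the clearing rules gives $\bar x\ge1-10\omega$ on $[s_0+200,s_1]$ for all $x\in\mathcal X$. At time $s_1$, all program rules are blocked, so all these $\bar x$ are latched. We start the stages of Proposition 4.4 at $s_1$.

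2. *The power returns.* Let $t_p$ be the first time after $s_1$ at which $p\ge1-\theta$. Before $t_p$, no program rule fires. So the stage stays at $0$, and all $\bar x$ with $x\in\mathcal X$ stay latched. By Lemma 4.3(iii), the restart rule has $V_R\le10N\omega$ between $s_1+1$ and $t_p$. By (4.6) and Lemma 4.3(ii), $t_p$ lies in the first round.

On $[s_1,s_2]$, the trigger has $V_R\ge1$. Lemma 4.3(i) with $\vartheta=1$ gives $p\ge1-2\theta$ on $[t_p,s_2]$ and $p\ge1-5\omega$ on $[t_p+1,s_2]$. Hence the stage does not drop during $[s_1,s_2]$.

3. *The program runs.* Suppose that the stage equals $r<J-1$ throughout some round after the first. After one unit of time in this round, all literals in $\mathcal C_r\cup\{p\}$ are at least $1-10\omega$. By (A), (4.6), and Lemma 4.3(ii), there is then a time in the round at which also $\ell_r\ge1-5\omega$. By (C), the rule $R_{r+1}$ fires at that time and the stage changes, a contradiction. Thus stage $J-1$ is reached by the end of round $J$.

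4. *The output is written.* We have $J+1\le2^N$ and $x_\sigma\in\mathcal C_{J-1}$. In round $J+1$, Lemma 4.3(ii) applies to the output rule with guard $\{p,x_\sigma\}$ and raises its target to at least $1-5\omega$. The opposing output rule is blocked until $T_1$ by Proposition 4.4. Lemma 4.3(i) with $\vartheta=1/2$ keeps the target at least $1-10\omega$ until $T_1$. Hence $\sigma y_o(T_1)\ge1-20\omega$. ∎

## 5 The lower bound

It remains to show that the hypotheses of Proposition 4.5 hold with high probability. This follows from a separation of time scales. High and low visits are much more frequent than excursions of $c$ below $1/K$, so a computation has time to finish. Deep visits are much more frequent than failures of calmness, so damage is repaired comparatively quickly.

We assume $\lambda\ge\lambda_0$. Then $\nu\ge N^{30}$ by (3.3).

**Lemma 5.1.** *From any state in $\{0,1\}\times\mathcal M$, a high visit occurs within time $N^{30}$ with probability at least $\exp(-9\nu N^{-28})$. The same holds for a low visit. A deep visit occurs within time $N^{18}$ with probability at least $\exp(-9\nu N^{-16})$.*

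**Proof.** Before the first high visit, (3.4) gives $c(t)\ge e^{Z(t)}\kappa/\beta$. Since $e^N\kappa/\beta>1$, a high visit occurs by time $\tau_N$.

If $\tau_{-N}\le T$, then (4.5) gives $c(\tau_{-N})\le e^{-N}+3\kappa T$. This is at most $\omega$ for $T=N^{30}$, and at most $\omega/K$ for $T=N^{18}$. The three claims follow from Lemma 2.1(ii) with $a=N$. ∎

We can now state the main theorem, in the original time units of (1.1).

**Theorem 5.2.** *Let $k\in\mathbb N$ and $\mathcal L\in\mathsf{PSPACE}$. There is a polynomial-time algorithm that maps each word $w$ to a labelled unweighted graph with $n$ interior vertices, an interior vertex $j$, and positive integers $\alpha,\varepsilon^{-1},\lambda_0$ in unary, with the following properties.*

*(i) $1-n^{-k}\le\varepsilon\mu_{\min}<1$.*

*(ii) For every $\lambda>0$, the process (1.1) is uniquely ergodic and converges exponentially fast in total variation.*

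*(iii) Let $\sigma=1$ if $w\in\mathcal L$ and $\sigma=-1$ otherwise. For every $\lambda\ge\lambda_0$,*
$$\pi(\sigma\eta_j\ge1/2)\ge1-e^{-2\lambda/\lambda_0}.$$

*In particular, LABEL is PSPACE-hard under polynomial-time many-one reductions on inputs that satisfy (i).*

**Proof.** We use the instance of Section 3. Proposition 3.2 gives (i) and (ii).

For (iii), we work in the accelerated time and start the process from its invariant measure. Then $\eta(0)\in\mathcal M$ almost surely. Set
$$T_1=\exp(\nu N^{-15}),\qquad T_2=\exp(\nu N^{-27})\le T_1/3.$$
Let $s_0$ be the first deep visit, $s_1$ the first later time at which $c=1/2$, and $s_2=s_1+T_2$. These are stopping times, and they are almost surely finite by Lemma 5.1. Proposition 4.5 applies unless one of the following four events occurs.

1. *The signal is not calm on $[0,T_1]$.* By Lemma 2.1(iii) with $a=b=\omega/2$, this has probability at most
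$$2(1+8\beta T_1/\omega)\exp(-\nu N^{-14}/4).$$

2. *We have $s_1>2T_1/3$.* Then there is no deep visit before $T_1/3$, or no high visit within time $T_1/3$ after $s_0$. By Lemma 5.1 and the strong Markov property, this has probability at most
$$2\exp\big(-\lfloor T_1N^{-30}/3\rfloor\,e^{-9\nu N^{-16}}\big).$$

3. *One of the $2^N$ equal parts of $[s_1,s_2]$ is not a round.* In the same way, this has probability at most
$$2^{N+1}\exp\big(-\lfloor2^{-N-1}T_2N^{-30}\rfloor\,e^{-9\nu N^{-28}}\big).$$

4. *The clock reaches $1/K$ during $[s_1,s_2]$.* Let $t$ be the first such time, and let $s\ge s_1$ be the last earlier time at which $c=2/K$. On $[s,t]$, equality holds in (3.4) for the clock, so
$$Z(s)-Z(t)=\log2+\int_s^t(1-\boldsymbol i)\frac{F_c}{c}\,\mathrm dt'.$$
In particular, $Z(t)<Z(s)$, so $\boldsymbol i=0$ on at least half of $[s,t]$. Since $F_c/c\ge\kappa K/2$ on $[s,t]$, we obtain
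$$Z(s)-Z(t)\ge\tfrac12+\tfrac14N^{-26}(t-s).$$
By Lemma 2.1(iii), applied from time $s_1$, this has probability at most
$$2(1+8\beta T_2)\exp(-\nu N^{-26}/8).$$

We have $\nu N^{-27}\ge N^3$ and $\beta\le e^N$. For large $N$, each of the four bounds is therefore at most $\frac14\exp(-\nu N^{-27})$, uniformly in $\nu\ge N^{30}$. Since $\eta_j=y_o$ and $\eta(T_1)$ has law $\pi$, Proposition 4.5 and (3.3) give
$$\pi(\sigma\eta_j<1/2)\le\exp(-\nu N^{-27})\le e^{-2\lambda/\lambda_0}.$$
For $\lambda=\lambda_0$, the right-hand side is less than $1/3$. The instance then satisfies the promise of LABEL, and its answer is $\sigma$. ∎

The graph in Theorem 5.2 does not depend on $\lambda$. Thus every weak limit point of $\pi$ as $\lambda\to\infty$ is supported on $\{\sigma\eta_j\ge1/2\}$, and the fast-switching limit is just as hard to determine.

We return to the question of a modified energy. By an *efficiently computable energy* we mean an integer-valued function $E(I,z)$ that can be evaluated in polynomial time. Here, $I$ is an input of LABEL and $z$ ranges over the bit strings of a prescribed polynomial length, whose first $n$ bits represent a classification. This allows for auxiliary variables and for real variables stored with polynomially many digits. The function need not be local, smooth, or convex.

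**Corollary 5.3.** *Fix $k\in\mathbb N$. Suppose that there is an efficiently computable energy $E$ with the following property. For every input $I$ that satisfies the promise of LABEL and $1-n^{-k}\le\varepsilon\mu_{\min}<1$, every minimiser of $E(I,\cdot)$ assigns the class $\sigma$ to the vertex $j$. Then $\mathsf{PSPACE}=\mathsf P^{\mathsf{NP}}$.*

**Proof.** With an NP oracle, one finds the minimum of $E(I,\cdot)$ by binary search, and then a minimiser bit by bit. This solves LABEL on the instances of Theorem 5.2, so $\mathsf{PSPACE}\subseteq\mathsf P^{\mathsf{NP}}$. The reverse inclusion always holds. ∎

## 6 Conclusions and outlook

The condition $\varepsilon\mu_{\min}>1$ of [12] is often unnecessary for ergodicity. For worst-case efficient access to the stationary measure, it can be relaxed to $\varepsilon\mu_{\min}\ge1$. Unless $\mathsf{BPP}=\mathsf{PSPACE}$, it cannot be relaxed to $\varepsilon\mu_{\min}\ge1-n^{-k}$ for any $k$. The obstruction applies to every algorithm, not only to simulation of the process, although the energy itself can be minimised approximately by a minimum cut.

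Two questions remain open.

**Restricted graphs.** Our graphs have large degrees and exact symmetries, most of their edges lead to the boundary, and the polynomials in the reduction have high degree. We make no claim about bounded-degree graphs, typical data, or the grids used in the experiments of [12]. It would be interesting to know whether the long-run classification on grids is tractable.

**A matching upper bound.** We have proved PSPACE-hardness, but not membership in PSPACE. A direct simulation over exponentially long times may amplify rounding errors beyond any polynomial number of bits. An upper bound would seem to require a stability estimate for the stationary measure below the threshold.
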